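\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=.9in]{geometry}
\usepackage{cite}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\para}[1]{\vspace*{.1cm}\noindent\textbf{#1.}}

\begin{document}

\title{Ricochet Robots with $k$ Robots:\\ $\Theta(n^{2k})$ Moves to Solve, $O(n^{2k-1})$ Time to Decide}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Relocation and reconfiguration in Ricochet Robots are PSPACE-complete. In this paper we study how their difficulty grows with the number $k\ge 2$ of robots on an $n\times n$ board with fixed obstacles. For every fixed $k$, we construct puzzles whose shortest solutions have $\Omega(n^{2k})$ moves, which matches the number of configurations. We then show that, for every fixed $k$, solvability can nevertheless be decided in $O(n^{2k-1})$ time. Our construction also reduces the detection of a $(2k-1)$-clique in an $n$-vertex graph to $k$ robots on a board of side $O(k^2n\log n)$, and proves that both problems are XNL-complete with parameter $k$.
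\end{abstract}

\section{Introduction}

Ricochet Robots is played on a grid with fixed obstacles. A move picks one robot and slides it in a cardinal direction until it meets an obstacle or another robot. The \emph{relocation} problem asks whether a given robot can be brought to a given cell, and the \emph{reconfiguration} problem prescribes a cell for every robot. With $k$ robots on an $n\times n$ board there are at most $n^{2k}$ configurations. So a solvable puzzle needs fewer than $n^{2k}$ moves, and for fixed $k$ breadth-first search takes $O(n^{2k})$ time. This paper asks whether these two bounds are tight.

Hartline and Libeskind-Hadas~\cite{HLH} proved that relocation is PSPACE-complete, and Holzer and Schwoon~\cite{HS} proved the same for the related game Atomix. Balanza-Martinez, Cantu, Schweller, and Wylie~\cite{BCSW} gave a simpler reduction from Kozen's Finite Function Generation~\cite{Kozen}, in which each robot stores the image of one domain element. With the number of robots as a parameter, the strongest result we know is the W[SAT]-hardness of Hesterberg and Kopinsky~\cite{HK}. These results do not determine the exponent of $n$ for a given number of robots.

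We show that, for every fixed $k\ge2$, the first bound is tight and the second is not. Some puzzles need $\Omega(n^{2k})$ moves, yet solvability can always be decided in $O(n^{2k-1})$ time, which on those puzzles is too little to list the moves. The lower bound takes the idea of storing values in robots as far as the configuration count permits. Each of $k-1$ robots stores \emph{two} numbers from a range of size $\Omega(n)$, and the last robot acts as a messenger between them. The algorithm rests on a normal form: a solution can be rearranged so that some two robots are close together, in a suitable sense, whenever the moving robot changes. Table~\ref{tab:overview} lists the results.

The exponent $2k-1$ also appears on the hardness side, because $k$ robots can detect a clique of size $2k-1$. An $O(n^{2k-1-\varepsilon})$ algorithm for the puzzle would therefore beat brute force for cliques by a polynomial factor. Our algorithm uses only sorting and graph search, so its exponent is optimal among ``combinatorial'' algorithms if the informal combinatorial clique hypothesis holds (see~\cite{BGKL}). Unrestricted algorithms do beat brute force for cliques~\cite{NP,JMN}, and we claim no optimality among those. None of our theorems assumes a hypothesis.

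Several ingredients have precedents. Gadgets in which one piece serves as a stopper for another appear in~\cite{HLH,HS,BCSW}, and our gates resemble the transitions of immediate observation Petri nets~\cite{ERW}. Using the dense transitions of an automaton to detect cliques is known~\cite{BGKL,CR}. In particular, Chistikov and Rino~\cite{CR} pair a faster-than-product algorithm for automata intersection with a clique lower bound. Chatterjee, Goharshady, Ibsen-Jensen, and Pavlogiannis~\cite{CGIP} use tree decompositions to speed up path problems in concurrent systems with components of constant treewidth. A board can have treewidth $\Theta(n)$, and a robot can stop another that starts far away, so our algorithm needs a different argument.

\begin{table}[ht]
\centering
\def\arraystretch{1.3}
\begin{tabular}{|l|c|c|c|}\hline
\textbf{Question} & \textbf{Before} & \textbf{Here} & \textbf{Reference}\\\hline
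Worst-case number of moves & $O(n^{2k})$ & $\Theta(n^{2k})$ & Thm.~\ref{thm:length}\\\hline
Time to decide solvability & $O(n^{2k})$ & $O(n^{2k-1})$ & Thm.~\ref{thm:alg}\\\hline
Clique size detected on side $O(n\log n)$ & & $2k-1$ & Thm.~\ref{thm:clique}\\\hline
Complexity with parameter $k$ & W[SAT]-hard~\cite{HK} & XNL-complete & Thm.~\ref{thm:xnl}\\\hline
\end{tabular}
\caption{Our results hold for both relocation and reconfiguration. In the first three rows, $k\ge2$ is fixed.}\label{tab:overview}
\end{table}

\section{Model Preliminaries}

\para{Board} A board is an $n\times n$ array of \emph{open} and \emph{blocked} cells, given explicitly. Everything outside it is blocked. A \emph{run} is a maximal horizontal or vertical segment of open cells, so each open cell lies on one run of each orientation.

\para{Configurations and Moves} A configuration places $k\ge2$ labeled robots on distinct open cells. A \emph{move} (a particle tilt in~\cite{BCSW}) slides one robot until the next cell is blocked or occupied. The move \emph{uses} the run along which the robot slides. It is \emph{free} if a blocked cell stops it. Otherwise it is a \emph{collision}, and the robot in the way is its \emph{stopper}. A move is \emph{void} if the robot stays in place. Void moves are excluded unless we say otherwise.

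\para{Pair Machines} Write $[n]=\{0,\dots,n-1\}$. A \emph{pair machine} over $[n]$ has finitely many control states and registers, and each register holds an element of $[n]^2$. An \emph{instruction} is a tuple $(s,s',i,T,F_1,F_2)$, where $T,F_1,F_2\subseteq[n]^2$ are given as bit tables. It may be executed in state $s$ if register $i$ holds a pair $(x,y)\in T$. It replaces that pair by any $(x',y')$ with $(x,x')\in F_1$ and $(y,y')\in F_2$, and passes to state $s'$. The machine \emph{accepts} if it can reach its accepting state from its initial state and register contents. Its \emph{size} is the total number of registers, states, and instructions.

\para{Complexity} Running times refer to a word RAM. XNL is the class of parameterized problems decidable in nondeterministic space $f(\kappa)\log|w|$, where $w$ is the input, $\kappa$ is the parameter, and $f$ is computable. Hardness is under fpt-reductions.

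\section{Lower Bounds for Ricochet Robots}

We simulate a pair machine of size $c$ with $k-1$ registers over $[n]$ by $k$ robots on a board of side $O(cn)$. We first describe the simulation with tokens on a graph, and then turn the graph into a board.

\subsection{A Framework of Gates and Keys}

A \emph{network} is a loopless directed graph with $k$ tokens. Each vertex is owned by one token, and each arc joins vertices with the same owner. Some vertices are \emph{gates}. Each gate has its own \emph{key}, which is a vertex that has a different owner and is not a gate. Gates and keys have exactly one outgoing arc. A \emph{step} moves one token along an arc, and a token may leave a gate only while the key of that gate is occupied.

We place each vertex at a \emph{site} in $[n]^2$. The network is \emph{local} if every site has $O(c)$ vertices and outgoing arcs, every arc joins equal or adjacent sites, and every gate shares its site with its key. We use three components.

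\para{Planes} A plane has one vertex at each site, with arcs in both directions between adjacent sites.

\para{Shuttles} A shuttle for $F_1$ has three layers, each with one vertex per site. In layers 1 and 3, the vertices at $(x,y)$ and $(x,y+1)$ are joined in both directions. In layer 2, those at $(x,y)$ and $(x+1,y)$ are. An arc leads from layer 1 to layer 2 at every site $(x,x')\in F_1$, and from layer 2 to layer 3 at every site $(x',x')$. Thus a token can travel from $(x,y)$ in layer 1 to $(x',y')$ in layer 3 exactly when $(x,x')\in F_1$. Exchanging the two coordinates gives a \emph{transposed} shuttle for $F_2$, which permits this trip exactly when $(y,y')\in F_2$.

\para{Handshakes} A handshake has four vertices at one site. One token traverses $u_0\to g_0$ and another traverses $g_1\to u_1$. The gate $g_1$ has key $u_0$, and the gate $g_0$ has key $u_1$. A token \emph{passes} the handshake when it leaves its gate.

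\medskip
Token $0$ is the \emph{messenger}, and it owns a plane $P_s$ for each control state $s$. For $1\le i<k$, token $i$ owns a vertex $h_i(p)$ at each site $p$. The messenger starts in the plane of the initial state, and token $i$ starts at $h_i(p)$ for the initial content $p$ of register $i$. Each instruction $(s,s',i,T,F_1,F_2)$ receives its own copies of the following.
\begin{enumerate}
\item A shuttle for $F_1$ owned by the messenger, and a transposed shuttle for $F_2$ owned by token $i$.
\item An \emph{opening} handshake at each site $p\in T$. The messenger enters $u_0$ from $P_s$, and token $i$ enters $g_1$ from $h_i(p)$. Each token leaves to layer 1 of its shuttle at $p$.
\item A \emph{closing} handshake at each site $p'$. The messenger enters $u_0$, and token $i$ enters $g_1$, from layer 3 of their shuttles at $p'$. Token $i$ leaves to $h_i(p')$, and the messenger leaves to a new plane.
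\item A \emph{delay} path for the messenger. It starts from site $(0,0)$ of that new plane, snakes through all $n^2$ sites, and ends in $P_{s'}$.
\end{enumerate}
This network is local.

\begin{lemma}\label{lem:network}
If the machine accepts with final contents $p_1,\dots,p_{k-1}$, then the messenger can reach any vertex of the accepting plane with each token $i$ at $h_i(p_i)$. Conversely, if the messenger reaches the accepting plane within $L$ steps, then the machine accepts within $L/n^2$ instructions.
\end{lemma}

\begin{proof}
To execute an instruction that changes $p$ to $p'$, the two tokens pass the opening handshake at $p$, cross their shuttles, and pass the closing handshake at $p'$. The messenger then follows the delay path.

For the converse, fix a register $i$. Let $\mu$ and $\rho$ count the handshakes of this register passed so far by the messenger and by token $i$. Each of the two tokens meets these handshakes in the order opening, closing, opening, and so on. We show by induction that $\rho\in\{\mu,\mu+1\}$.

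When token $i$ is about to pass its handshake number $\rho+1$, the messenger is at $u_0$ in the same handshake, which is its number $\mu+1$. So $\rho\equiv\mu\pmod 2$, and hence $\rho=\mu$. When the messenger is about to pass its handshake number $\mu+1$, token $i$ is at $u_1$ in the same handshake, which is its number $\rho$. Parity now gives $\rho=\mu+1$. This proves the claim, and shows that the $j$th handshake passed by the messenger is also the $j$th passed by token $i$.

An opening handshake at $(x,y)$ and the next closing handshake, at $(x',y')$, belong to the same instruction. We have $(x,y)\in T$, and the two shuttles give $(x,x')\in F_1$ and $(y,y')\in F_2$. The next opening handshake of token $i$ is again at $(x',y')$. Hence the instructions visited by the messenger form a valid computation. Each of them costs at least $n^2$ steps because of its delay path.
\end{proof}

\subsection{Building the Board}

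First replace every vertex of out-degree $d>2$ by a directed path of $d$ vertices at the same site. The first vertex keeps the incoming arcs, and each vertex takes one of the outgoing arcs. This preserves locality and Lemma~\ref{lem:network}.

Each site becomes a $K\times K$ \emph{block} of cells, where $K=O(c)$ is a sufficiently large multiple of $270$. All cells are blocked except for straight \emph{corridors}. Each site builds $O(c)$ corridors, all inside the $3\times3$ blocks centered on its own. Give site $(x,y)$ the color $\chi=3(x\bmod3)+(y\bmod3)$. A row or column is \emph{fresh} for this site if its index is $10\chi$ modulo $90$ and the site has not used it yet. Sites of different colors use different lines, and distinct sites of the same color build in disjoint regions.

\subsubsection{Vertex and Arc Gadgets}

A vertex $v$ becomes a horizontal corridor $\sigma_v$ on a fresh row in the middle third of its block. It extends from a fresh column in the west third to a fresh column in the east third. A token at $v$ is represented by a robot at the west end of $\sigma_v$.

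A \emph{connector} joins two cells by a vertical, a horizontal, and another vertical corridor, placed end to end. Its horizontal part uses a fresh row in the north third of the block of the site that builds it, with one exception below. If $v$ is not a gate, then for each arc $(v,v')$ the site of $v$ builds a connector from an unused end of $\sigma_v$ to an interior cell of $\sigma_{v'}$. This cell is on a fresh column in the middle third of the block of $v'$. All these corridors belong to the owner of $v$.

\subsubsection{Gate Gadget}

Let $g$ be a gate with key $u$ and outgoing arc $(g,v')$. Its \emph{hall} is a horizontal corridor of eight cells, numbered $0,\dots,7$ from the west, with cell $0$ on a fresh row and a fresh column in the middle of the block (Figure~\ref{fig:hall}). We add three connectors:
\begin{itemize}
\item from an end of $\sigma_g$ to cell $2$, belonging to the owner of $g$;
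\item from the unused end of $\sigma_u$ to cell $5$, belonging to the owner of $u$;
\item from cell $4$ to an interior cell of $\sigma_{v'}$ chosen as above, belonging to the owner of $g$. This \emph{exit connector} has its horizontal part in the south third of the block.
\end{itemize}

\begin{figure}[ht]
\[
\begin{array}{cccccccccc}
 & & &\sigma_g& & &\sigma_u& & & \\
\blacksquare&\blacksquare&\blacksquare&\downarrow&\blacksquare&\blacksquare&\updownarrow&\blacksquare&\blacksquare&\blacksquare\\
\blacksquare&0&1&2&3&4&5&6&7&\blacksquare\\
\blacksquare&\blacksquare&\blacksquare&\blacksquare&\blacksquare&\downarrow&\blacksquare&\blacksquare&\blacksquare&\blacksquare\\
 & & & & &\sigma_{v'}& & & &
\end{array}
\]
\caption{A hall. A robot waiting on cell $5$ lets the other robot slide from cell $2$ to cell $4$.}\label{fig:hall}
\end{figure}

By the choice of lines, parallel corridors never touch. The columns of cells $4$ and $5$ are adjacent, but their corridors lie on opposite sides of the hall. Hence the runs with more than one cell are exactly the corridors. Apart from the prescribed attachments, two corridors can meet only in a cell interior to both, and no corridor crosses a hall.

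\begin{lemma}\label{lem:trespass}
In every reachable configuration, each robot is at an end of one of its own corridors, or in a hall whose gate or key it owns. In a hall, the owner of the gate is on an even cell and the owner of the key is on an odd cell. The only exceptions are a robot at an end of the hall, and a robot next to another robot that is at an end.
\end{lemma}

\begin{proof}
Assume the statement holds before a move. The exceptions concern only cells $0,1,6,7$, so the owner of the key is not on cell $2$ or $4$, and the owner of the gate is not on cell $5$. Thus no robot stands on a corridor belonging to another. A move that does not use a hall is therefore free, and ends at an end of one of the robot's own corridors. If that cell is in a hall, it has the correct parity.

A robot at an end of a hall cannot move at all while the other robot is next to it. So no move invalidates the second exception for a robot that stays in place. Finally, a move along a hall stops at an end, or next to a robot at an end, or next to a robot of the correct parity. In the last case the moving robot also has the correct parity.
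\end{proof}

\begin{lemma}\label{lem:board}
The robots can carry out any sequence of network steps. Conversely, if a robot reaches an end of $\sigma_v$ within $L$ moves, then its token can reach $v$ within $L$ steps.
\end{lemma}

\begin{proof}
For an ordinary step, the robot follows the connector and then slides west. To leave a gate, the owner of the key goes to cell $5$. The owner of the gate goes to cell $2$, slides east to cell $4$, and follows the exit connector. The owner of the key then returns.

For the converse, suppose the last vertex corridor used by a robot is $\sigma_v$, or that it started there and has used none. By Lemma~\ref{lem:trespass}, a move along $\sigma_v$ never stops at an interior attachment. Until the robot uses another vertex corridor, it is therefore confined to $\sigma_v$, the connectors at the ends of $\sigma_v$, the hall if $v$ is a key or a gate, and the exit connector if $v$ is a gate. So its successive vertex corridors follow arcs of the network.

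If $v$ is not a gate, let the token take the arc $(v,v')$ when the robot next uses $\sigma_{v'}$. If $v$ is a gate, let the token take its arc when the robot first stops on cell $4$ during this visit. That move must use the hall, so it is a collision, and the owner of the key $u$ is in the hall. The last vertex corridor of that robot is $\sigma_u$. Since $u$ is not a gate, its token is still at $u$, and the step is legal. Distinct steps are assigned to distinct moves.
\end{proof}

\subsubsection{Goals and Consequences}

Append $k-1$ instructions that reset all registers to $(0,0)$ after acceptance, and make the resulting state the accepting one. The relocation goal puts the messenger at site $(0,0)$ of the accepting plane. The reconfiguration goal also puts each robot $i$ at $h_i(0,0)$. Lemmas~\ref{lem:network} and~\ref{lem:board} give the following.

\begin{lemma}\label{lem:reduction}
From a pair machine of size $c$ with $k-1$ registers over $[n]$, one can construct in $O(c^2n^2)$ time a relocation instance and a reconfiguration instance with $k$ robots on a board of side $O(cn)$. Each is solvable exactly when the machine accepts. If either has a solution of $L$ moves, then the machine accepts within $L/n^2$ instructions. The implied constants are absolute.
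\end{lemma}

\begin{theorem}\label{thm:length}
There is a constant $\lambda$ such that, for all $k\ge2$ and $n\ge\lambda k$, there are solvable relocation and reconfiguration instances with $k$ robots on an $n\times n$ board that need at least $\lfloor n/(\lambda k)\rfloor^{2k}$ moves. For fixed $k\ge2$, the worst-case number of moves is therefore $\Theta(n^{2k})$.
\end{theorem}

\begin{proof}
View $k-1$ registers over $[m]$ as a counter with $2k-2$ digits, all initially zero. The machine starts in $s_1$. In state $s_j$, if digit $j$ is less than $m-1$, it increments that digit and returns to $s_1$. Otherwise it resets the digit and passes to $s_{j+1}$. The state $s_{2k-1}$ is accepting. This machine has size $O(k)$ and accepts only after visiting $s_1$ with all $m^{2k-2}$ counter values. By Lemma~\ref{lem:reduction}, every solution has at least $m^{2k}$ moves. Take $m=\lfloor n/(\lambda k)\rfloor$ and pad the board with blocked cells.
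\end{proof}

\begin{theorem}\label{thm:clique}
For $k\ge2$, deciding whether an $n$-vertex graph has a clique of size $2k-1$ reduces in $O(k^4n^2\log^2n)$ time to relocation, and to reconfiguration, with $k$ robots on a board of side $O(k^2n\log n)$.
\end{theorem}

\begin{proof}
Add isolated vertices so that $n$ is a power of two. The registers hold $2k-2$ vertices $x_1,\dots,x_{2k-2}$. Two of these numbers can be exchanged using $O(\log n)$ instructions. For each bit position, the control guesses the two bits, and two instructions verify and overwrite them. To test whether $x_i$ and $x_j$ are adjacent, bring them into one register, use the edge relation as $T$, and undo the exchanges.

The machine guesses all the $x_i$ and tests that they are pairwise adjacent. It then replaces $x_1$ by a neighbor $x_1'$, using the edge relation as $F_1$, and tests all pairs again. It can accept exactly when the graph has a clique $\{x_1',x_1,\dots,x_{2k-2}\}$. These vertices are distinct because the graph has no loops. The machine has size $O(k^2\log n)$, and Lemma~\ref{lem:reduction} applies.
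\end{proof}

\begin{theorem}\label{thm:xnl}
Relocation and reconfiguration, parameterized by the number of robots, are XNL-complete.
\end{theorem}

\begin{proof}
Guessing the moves one at a time uses $O(k\log n)$ space. For hardness, take a nondeterministic Turing machine with input $w$ and a binary work tape of $f(\kappa)\lceil\log_2|w|\rceil$ cells. Store this tape in $f(\kappa)$ registers over $[n]$, where $n=2^{\lceil\log_2|w|\rceil}$. Let the control state record the machine state and both head positions. Each transition tests and overwrites one bit, so it is one instruction. The size is polynomial in $|w|$ and $f(\kappa)$, and Lemma~\ref{lem:reduction} uses $f(\kappa)+1$ robots.
\end{proof}

\section{An Upper Bound for Ricochet Robots}

In this section $k\ge2$ is fixed and the board is arbitrary. We select $O(n^{2k-2}\log n)$ configurations, show that it suffices to move one robot at a time between them, and compute those connections.

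\subsection{A Framework of Marked Configurations}

A \emph{tree decomposition} assigns a \emph{bag} of open cells to each node of a tree. The nodes whose bags contain a given open cell must form a nonempty subtree, and adjacent open cells must share a bag. It follows that the nodes whose bags meet a connected set of open cells also form a subtree.

Pad the board so that $n$ is a power of two, and halve it recursively by alternating vertical and horizontal cuts. The resulting rectangles are the nodes of a binary tree. The bag $\beta_t$ of a leaf $t$ holds its cell if that cell is open. The bag of any other rectangle holds the open cells on the rims of its two halves. A cell on the rim of a rectangle is also on the rim of the half that contains it, so the bags containing a cell form a path upward from its leaf. Adjacent cells share the bag of the rectangle whose cut separates them. Finally, add the start and goal cells to every bag. This is a tree decomposition.

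For an open cell $p$, let $E(p)$ consist of $p$, its open neighbors, and the ends of its two runs. Thus $|E(p)|\le9$. Extend $E$ to sets by taking unions, and write $E^j$ for its $j$th iterate. For each $q$, the set $\{p:q\in E(p)\}$ is connected. So applying $E$ to every bag of a tree decomposition gives another tree decomposition. In particular, the bags $E^j(\beta_t)$ form one for every $j$.

Two cells, or the robots on them, are \emph{$j$-close} if they lie in a common bag $E^j(\beta_t)$. A configuration is \emph{$j$-marked} if two of its robots are $j$-close. Both properties persist as $j$ grows. We use three consequences of the definitions.
\begin{enumerate}
\item[(a)] Any two cells of $E^j(p)$ are $j$-close.
\item[(b)] The result of a collision is $0$-marked.
\item[(c)] A free move from $p$ ends in $E(p)$. With (b), this shows that any move from a $j$-marked configuration gives a $(j+1)$-marked one.
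\end{enumerate}

Put $\gamma_t=E^4(\beta_t)$. For each power of two $s\le n$, there are $O(n^2/s^2)$ rectangles with longer side $s$, and their bags have size $O(s)$. Hence
\begin{equation}\label{eq:sums}
\sum_t|\gamma_t|^2=O(n^2\log n),\qquad \sum_t|\gamma_t|^3=O(n^3).
\end{equation}
In particular, there are $O(n^{2k-2}\log n)$ configurations that are $4$-marked.

\subsection{Rearranging a Solution}

A \emph{solo} is a sequence of moves by a single robot. Write $X\Rightarrow Y$ if a chain of solos leads from $X$ to $Y$ and each solo begins and ends in a $4$-marked configuration. We first show that two robots that start and finish close together can take turns.

\begin{lemma}\label{lem:tandem}
Let $a_0,\dots,a_p$ and $b_0,\dots,b_q$ be open cells with $a_{i+1}\in E(a_i)$ and $b_{j+1}\in E(b_j)$. Call $(i,j)$ \emph{good} if $a_i$ and $b_j$ are $3$-close. If $(0,0)$ and $(p,q)$ are good, then they are joined by a chain of good pairs in which each link increases only one coordinate.
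\end{lemma}

\begin{proof}
We use induction on $p+q$. The claim is trivial if $p=0$ or $q=0$. Otherwise it suffices to find one good pair besides $(0,0)$ and $(p,q)$.

Work with the bags $E^3(\beta_t)$. Choose a node $t$ whose bag contains $a_0,b_0$ and a node $t'$ whose bag contains $a_p,b_q$, as near to each other as possible. If $t=t'$, then $(p,0)$ is good. Otherwise let $t''$ be the neighbor of $t$ toward $t'$. The subtrees of consecutive cells $a_i$ intersect, so some $a_i$ lies in the bags of both $t$ and $t''$. The same holds for some $b_j$, and $(i,j)$ is good. If it were $(0,0)$, we could replace $t$ by $t''$. If it were $(p,q)$, we could replace $t'$ by $t$. Both contradict the choice of $t$ and $t'$.
\end{proof}

Consider a sequence of moves whose last move $f$, which may be void, takes a robot $D$ from $d$ to $z$ along a run $r$. The \emph{route} of a robot lists the cells on which it rests before $f$ is made, including its starting cell. A robot is \emph{active} if it moves before $f$. The sequence is \emph{separated} if all moves before $f$ are free and the following holds:
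\begin{quote}
$(*)$ If $w$ is on the route of one robot, then no run used by another robot before $f$ meets $E(w)$.
\end{quote}
In a separated sequence, the moves before $f$ have the same effect in any interleaving that preserves each robot's own order.

\begin{lemma}\label{lem:separated}
Suppose a separated sequence leads from $X$ to a $3$-marked configuration $Y$. Suppose that two robots $A$ and $B$ are $3$-close in $X$, that no other robot is active, and that no active robot other than $D$ starts on $r$. Then $X\Rightarrow Y$.
\end{lemma}

\begin{proof}
\emph{Case 1: $f$ is free.} Then $z\in E(d)$, so by $(*)$ no run used by a robot other than $D$ contains $z$. Hence $D$ may make the move $f$ before the others have finished, provided that the unfinished ones are off $r$ at that moment.

If $D\notin\{A,B\}$, make $f$ first. This is a solo, and $A$ and $B$ remain $3$-close. Otherwise assume $D=B$ and append $z$ to its route. In either situation it remains to move $A$ and $B$ along routes $a_0,\dots,a_p$ and $b_0,\dots,b_q$. Write $(i,j)$ for the configuration with these robots on $a_i$ and $b_j$.

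There is a chain of $3$-marked configurations from $(0,0)$ to $(p,q)=Y$ in which each link increases one coordinate. If $Y$ has a $3$-close pair that omits $B$, go through $(p,0)$. If it has one that omits $A$, go through $(0,q)$. Otherwise $a_p$ and $b_q$ are $3$-close, and Lemma~\ref{lem:tandem} gives the chain.

Every link is a legal solo, unless $D=B$ and the link $(i,j)\to(i,q)$ containing $f$ has $i<p$ and $a_i\in r$. In that event, replace the rest of the chain by
\[
(i,j)\to(i+1,j)\to(i+1,q)\to(p,q).
\]
The move from $a_i$ does not use $r$, because $z\in r$. So $a_{i+1}\notin r$, and these solos are legal. The configuration $(i+1,j)$ is $4$-marked by (c). The configuration $(i+1,q)$ is $1$-marked because $a_{i+1}$ and $z$ both lie in $E(a_i)$.

\emph{Case 2: $f$ is a collision}, with stopper $C$ on cell $x$. Then $z\in E(x)$, so no run used before $f$ by a robot other than $C$ contains $z$. The active robots other than $C$ and $D$ start off $r$, so all their moves can be postponed until after $f$. From then on $C$ and $D$ are adjacent, and each postponed move is a solo between $0$-marked configurations. We may therefore drop those moves and assume that only $C$ and $D$ can be active. If $C$ is inactive, what remains is a solo of $D$. This settles every collision with an inactive stopper.

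If $C$ is active, replace $f$ by the move $f'$ of $D$ in the opposite direction, which may be void. Call the result $Y'$. One move of $D$ leads from $Y'$ to $Y$. The new sequence has the same routes and the same run $r$. If $f'$ is free, it ends in $E(x)$, so $Y'$ is $1$-marked and Case 1 applies. Otherwise $Y'$ is $0$-marked, and the stopper of $f'$ is a robot other than $C$, hence inactive. Either way $X\Rightarrow Y'\Rightarrow Y$.
\end{proof}

\begin{lemma}\label{lem:normal}
If $X$ and $Y$ are $2$-marked and $Y$ is reachable from $X$, then $X\Rightarrow Y$.
\end{lemma}

\begin{proof}
We use induction on the number $m$ of moves, the case $m\le1$ being trivial. If some $m$-move sequence from $X$ to $Y$ has a $2$-marked intermediate configuration, split it there. So assume that none does. Fix one such sequence, with last move $f$ and with $D,d,r$ as above. By (b), all moves before $f$ are free.

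Take consecutive moves $a\to a'$ and $b\to b'$ by different robots, both before $f$. If $a$ were on the run used by the second move, then $a',b'\in E(a)$. If $b'$ were on the run used by the first, then $a',b'\in E(b')$. In both cases the configuration after the two moves would be $1$-marked. So neither happens, and the two moves can be exchanged. Our assumption also covers the new sequence. By repeated exchanges, every interleaving of the moves before $f$ is legal. Consequently, no choice of one position from each route is $2$-marked, except for the choice of all starting positions.

Suppose a move before $f$ ends at $a$ and uses a run that meets $E(w)$, where $w$ is on another robot's route. Then $a,w\in E^2(w)$, which contradicts the previous paragraph. Thus the sequence is separated. Let $A$ and $B$ be $2$-close in $X$. No other robot is active, since making its first move first would give a $2$-marked intermediate configuration.

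Now let each active robot other than $D$ that starts on $r$ make its first move. By $(*)$ this move does not use $r$, since $d\in r$, so it takes the robot off $r$. Each of $A$ and $B$ makes at most one free move here, so they remain $3$-close throughout. Lemma~\ref{lem:separated} applies to the rest of the sequence.
\end{proof}

\subsection{The Algorithm}

We break moves into unit operations. A \emph{state} is a configuration together with either no sliding robot, or one sliding robot and its direction. A \emph{transition} starts a slide, advances the sliding robot into an open unoccupied cell, or ends the slide when the next cell is blocked or occupied. A state is \emph{marked} if its configuration is $4$-marked. An \emph{excursion} is a sequence of at least two transitions by one robot whose first and last states are marked and whose inner states are not.

We build a graph $\Gamma$ on the marked states. Its arcs are the transitions between marked states, together with \emph{shortcuts} that cover all excursions.

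\subsubsection{Shortcuts}

Choose an ordered pair of robots $A,B$ and a placement $Q$ of the other $k-2$. Let $Z_Q$ be the set of cells that are $4$-close to a cell of $Q$. Take the graph of states and transitions of a lone robot on the board, which has five vertices per open cell. Delete the vertices on the cells of $Q$, and call the result $G_Q$. We identify a set of cells with the set of vertices of $G_Q$ on those cells.

For an oriented tree edge $e=(t,t')$, put $S_e=\gamma_t\cap\gamma_{t'}$. Let $V_e$ be the set of cells that occur only in bags $\gamma$ on the $t'$ side of $e$. Every open neighbor of a cell of $V_e$ lies in $V_e\cup S_e$. Let $W_e$ be the set of pairs $(u,v)$ with
\[
u\in S_e\cup(Z_Q\cap V_e),\qquad v\in S_e,
\]
such that $G_Q$ has a walk from $u$ to $v$ whose inner vertices lie in $V_e$.

For every $(u,v)\in W_e$ and every cell $b\in\gamma_t$ not occupied by $u$, $v$, or $Q$, add a shortcut. It takes $A$ from $u$ to $v$ while $B$ rests on $b$ and the others rest on $Q$.

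\begin{lemma}\label{lem:shortcuts}
Every shortcut joins marked states and can be carried out by transitions. The two ends of every excursion are joined by a shortcut.
\end{lemma}

\begin{proof}
Cells of $S_e$ are $4$-close to $b$, and cells of $Z_Q$ are $4$-close to a cell of $Q$, so both states are marked. The walk avoids $Q$. It also avoids $b$, because $b\notin V_e$. Hence it is legal with all robots present.

Now take an excursion of a robot $A$ from $u$ to $v$. Its inner states are unmarked, so no two of the other robots are $4$-close. Thus $v$ is $4$-close to the cell $b$ of some robot $B$. Let $Q$ be the placement of the rest. No transition of the excursion ends a slide against a robot, since both of its states would be marked. So the excursion is a walk in $G_Q$.

Its inner cells form a connected set, and none of them is $4$-close to $b$. Their bags therefore form a subtree disjoint from the subtree of $b$. Let $e=(t,t')$ be the edge leaving the subtree of $b$ toward them. Then $b\in\gamma_t$, all inner cells lie in $V_e$, and $u,v\in V_e\cup S_e$. No cell of $V_e$ is $4$-close to $b$, so $v\in S_e$. If $u\in V_e$, then $u$ must be $4$-close to a cell of $Q$. Hence $(u,v)\in W_e$.
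\end{proof}

\subsubsection{Running Time}

\begin{lemma}\label{lem:time}
The graph $\Gamma$ can be constructed in $O(n^{2k-1})$ time.
\end{lemma}

\begin{proof}
By~\eqref{eq:sums}, we can list the $4$-close pairs, the marked states, and the transitions between marked states in $O(n^{2k-2}\log n)$ time. States are tuples of $O(k)$ integers of size $O(n)$, so radix sorting identifies equal states in linear time.

Fix $A$, $B$, and $Q$. For $e=(t,t')$, let $e_1,e_2$ be the at most two edges that leave $t'$ and do not return to $t$. Then $V_e$ is the disjoint union of $\gamma_{t'}\setminus\gamma_t$ and the sets $V_{e_i}$. Cut a walk that defines a pair of $W_e$ at its visits to $\gamma_{t'}$. Each piece is an arc of $G_Q$ within $\gamma_{t'}$, or gives a pair of some $W_{e_i}$. Conversely, any concatenation of such pieces whose junctions lie in $\gamma_{t'}\setminus\gamma_t$ has all its inner vertices in $V_e$.

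Given the sets $W_{e_i}$, we can therefore find $W_e$ with one graph search for each source $u$, at a cost of $O(|\gamma_{t'}|^2)$ per search. There are $O(|\gamma_{t'}|+|Z_Q|)$ sources. We process the oriented edges in increasing order of the number of nodes on their far side. Edge $e$ then yields $O(|\gamma_t|^2(|\gamma_t|+|Z_Q|))$ shortcuts. By~\eqref{eq:sums}, the total time for this $Q$ is
\[
O\Bigl(\sum_t|\gamma_t|^3+|Z_Q|\sum_t|\gamma_t|^2\Bigr)=O\bigl(n^3+|Z_Q|\,n^2\log n\bigr).
\]

There are at most $n^{2k-4}$ placements $Q$. If $k=2$, then $Z_Q$ is empty. Otherwise, counting $4$-close pairs gives
\[
\sum_Q|Z_Q|\le(k-2)\,n^{2k-6}\sum_t|\gamma_t|^2=O(n^{2k-4}\log n).
\]
The overall time is $O(n^{2k-1}+n^{2k-2}\log^2n)=O(n^{2k-1})$.
\end{proof}

\begin{theorem}\label{thm:alg}
For every fixed $k\ge2$, relocation and reconfiguration with $k$ robots on an $n\times n$ board can be decided deterministically in $O(n^{2k-1})$ time.
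\end{theorem}

\begin{proof}
The start and goal cells lie in every bag. So the initial configuration is $0$-marked, as is every configuration that satisfies the goal. If such a configuration is reachable, then Lemma~\ref{lem:normal} reaches it by solos between $4$-marked configurations. Cutting each solo at its marked states leaves single transitions and excursions, which form a path in $\Gamma$ by Lemma~\ref{lem:shortcuts}. By the same lemma, every path in $\Gamma$ can be played on the board. It therefore suffices to construct $\Gamma$ by Lemma~\ref{lem:time} and search it for a goal state with no sliding robot.
\end{proof}

\section{Conclusion}

For any fixed number $k\ge2$ of robots, the hardest puzzles on an $n\times n$ board take $\Theta(n^{2k})$ moves, while solvability can be decided in $O(n^{2k-1})$ time. Any smaller exponent would carry over to detecting cliques of size $2k-1$. Our algorithm does not find the minimum number of moves, because Case 2 of Lemma~\ref{lem:separated} may insert a backward move. Can that minimum also be computed in $O(n^{2k-\varepsilon})$ time? Can algebraic methods decide solvability for two robots in $O(n^{3-\varepsilon})$ time?

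\end{document}
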